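\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The Hardest Opinion Dynamics to Learn Are Those Without Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the SLANT model of opinion dynamics, the influence of one user on another is learned by least squares from the messages they post. Influence can make those messages redundant, heavy tailed or explosive. Which influence weights, then, are the hardest to learn? In this paper, we show that, on average over users, the worst case is to have no influence at all. We first prove a finite-time error bound that needs no stability assumption and depends only doubly logarithmically on the size of the weights. For Poisson posting, we then prove that the estimator is asymptotically normal for every choice of weights and all but finitely many decay rates. A trace identity shows that its average normalized variance has a unique maximum, at zero influence and neutral opinions, and no estimator has a smaller worst-case risk. These results rely on asynchrony: if users post simultaneously, the same estimator can be inconsistent on three users.
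\end{abstract}

\section{Introduction}

To forecast opinions in a social network, one must first find out how strongly each user responds to the users she follows. De et al.~\cite{slant} proposed a model for this task, SLANT, in which latent opinions are revealed through noisy messages posted at random times. They estimate the influence weights by maximum likelihood, which amounts to one least-squares problem per user, and assess its accuracy by simulation.

There are two reasons to suspect that influence gets in the way of its own estimation. First, users who influence one another say similar things, so it is hard to tell which of them a common follower listens to. Second, the weights are arbitrary real numbers, and feedback can make opinions grow exponentially. Least squares is known to be inconsistent for some explosive linear systems.

In this paper, we ask how bad the worst network is. We allow every choice of weights, and obtain:
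\begin{itemize}
\item[I.] A finite-time error bound of order $T^{-1/2}$, up to logarithms, after observation time $T$. It holds for Poisson and subcritical Hawkes intensities (Theorem~\ref{thm:finite}).
\item[II.] The limit distribution of the estimator for Poisson intensities, outside finitely many decay rates. The influence of users whose opinions have unbounded second moments is learned polynomially faster than $T^{-1/2}$. All other parameters are learned as if that influence were known (Theorem~\ref{thm:clt}).
\item[III.] The exact worst case. Influence can inflate the variance of an individual weight, but it always lowers the average over users (Theorem~\ref{thm:hardest}).
\end{itemize}
Finally, we work out three small examples, the last of which shows that consistency can fail once posting is synchronous.

\xhdr{Related work}
The classical condition for consistency of least squares with adaptive regressors is $\log\lambda_{\max}=o(\lambda_{\min})$ for the Gram matrix~\cite{laiwei}. It fails when opinions grow exponentially, because the intercept keeps $\lambda_{\min}=O(T)$. Self-normalized bounds~\cite{abbasi} carry the same logarithm, and nontrivial scale-invariant bounds do not exist for general designs in dimension two or more~\cite{chen}. For linear systems in discrete time, more excitable systems are easier to learn up to marginal stability~\cite{simchowitz}. Beyond that point, the guarantees for least squares in~\cite{faradonbeh,sarkar} require explosive eigenvalues to have geometric multiplicity one, and the estimator can be inconsistent otherwise~\cite{nielsen,phillips,sarkar}. The results for randomly asynchronous and Markov jump systems in~\cite{lale,sattar,sayedana} assume stability in mean square or on average. We need neither stability nor a condition on multiplicities.

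Gaussian graphical models can be learned from Glauber dynamics without mixing assumptions~\cite{shen,tirukkonda}. Those dynamics are asynchronous, but they preserve a Gaussian law and cannot explode. From that literature we borrow the idea, due to Bresler et al.~\cite{bresler}, of catching a node's update just after a neighbor's. Our predictable approximation of the fitted values is in the spirit of the expert construction in~\cite{bendavid}, and taking the trace of a Lyapunov equation is a standard device in control.

\section{Model and estimator}

In this section, we recall the model of~\cite{slant} with Gaussian sentiments, and then its estimator.

\xhdr{Opinions and messages}
There are $n$ users. User $u$ follows a known set $\Ncal(u)$ of users other than herself. Message $i$ has author $u_i$, time $t_i>0$ and sentiment $m_i$. Given a known decay rate $\omega>0$, define
\[
z_v(t)=\sum_{i:\,u_i=v,\ t_i\le t}m_i e^{-\omega(t-t_i)},\qquad
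x_u(t)=\alpha_u+\sum_{v\in\Ncal(u)}a_{vu}z_v(t).
\]
Here $x_u(t)$ is the latent opinion of $u$, and the parameters $\alpha_u,a_{vu}$ are arbitrary real numbers. We write $a_u=(a_{vu})_v\in\mathbb R^n$, with zeros outside $\Ncal(u)$. Sentiments are
\[
m_i=x_{u_i}(t_i-)+\xi_i,
\]
where $\xi_i$ is standard normal and independent of $u_i$, $t_i$ and the past. Unit variance is no restriction. Noise levels $\sigma_v>0$ are removed by dividing the sentiments of $v$ by $\sigma_v$, which rescales the parameters and their estimates in the same way.

\xhdr{Message intensities}
User $u$ posts with intensity
\[
\lambda_u(t)=\mu_u+\sum_{t_i<t}b_{u_iu}e^{-\nu(t-t_i)},\qquad \mu_u>0,\quad b_{vu}\ge0.
\]
The intensities are \emph{Poisson} if all $b_{vu}$ vanish, and \emph{subcritical Hawkes} if the matrix $(b_{vu})$ has spectral radius below $\nu$.

\xhdr{Parameter estimation}
Let $\theta_u=(\alpha_u,(a_{vu})_{v\in\Ncal(u)})$. Its maximum likelihood estimate from the messages in $[0,T]$ is
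\[
\hat\theta_u=\operatorname*{argmin}_{\alpha,a}\sum_{i:\,u_i=u,\ t_i\le T}\Big(m_i-\alpha-\sum_{v\in\Ncal(u)}a_vz_v(t_i-)\Big)^2 .
\]

\section{Estimation guarantees}

We first bound the error at a finite time, then find its limit distribution, and finally maximize its variance over all parameters.

\subsection{Finite-time error}

Fix a user $u$ who follows $d$ users, and call $\sum_{v\in\Ncal(u)\cup\{u\}}\lambda_v(t)$ her \emph{local intensity}. Choose a number $\Lambda\ge\omega$ that is at least the local intensity at time $0$. Let $\bar N$ be the expected number of messages in the network up to time $T$. For $\delta\in(0,1/2)$, set
\[
\kappa=\frac{\Lambda}{\mu_u},\qquad \|\theta\|=\max_w|\theta_w|_1,\qquad
\ell=\log\frac{(2+\Lambda T+\bar N)\log(3+\|\theta\|)}{\delta}.
\]
Then the error obeys the following bound (proven in Appendix~\ref{app:finite}):

\begin{theorem}\label{thm:finite}
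There are absolute constants $C_0,C$ with the following property. Suppose that
\begin{equation}\label{eq:burn}
T\min\Big\{\frac{\omega^2}{\Lambda},\ \min_{v\in\Ncal(u)}\mu_v\Big\}\ge C_0\kappa^2(d+1)\ell^2 .
\end{equation}
Then, except with probability $\delta+\PP(\text{the local intensity exceeds $\Lambda$ in }[0,T])$, the estimate $\hat\theta_u$ is unique and
\[
\frac{\omega^2}{\Lambda}(\hat\alpha_u-\alpha_u)^2+\sum_{v\in\Ncal(u)}\mu_v(\hat a_{vu}-a_{vu})^2\le \frac{C\kappa^2(d+1)\ell^2}{T}.
\]
\end{theorem}

For Poisson intensities, $\Lambda$ can be taken constant. For subcritical Hawkes intensities, $\Lambda=O(\log(T/\delta))$ suffices (Lemma~\ref{lem:hawkes}). In both cases, the estimator is consistent for all weights and all $\omega>0$.

The reason is that the regressors $z_v$ jump one at a time. Two of them can track each other closely, but whenever one jumps, $u$ has a fair chance of posting before the other responds.

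\subsection{Limit distribution}

From here on, the intensities are Poisson. Call user $v$ \emph{calm} if $\sup_t\EE x_v(t)^2<\infty$, and \emph{volatile} otherwise. Let $S$ be the set of calm users. With $e_w$ the $w$-th unit vector, define
\[
M_w=I+e_wa_w^\top,\qquad G=\sum_w\mu_we_wa_w^\top,\qquad \Lcal X=\sum_w\mu_w(M_wXM_w^\top-X),
\]
where $\Lcal$ acts on symmetric matrices. Call $\omega$ \emph{regular} if it is not the real part of an eigenvalue of $G$ or of $\Lcal/2$. For given weights and posting rates, this excludes at most $n(n+3)/2$ values. The limit distribution is then as follows (proven in Appendix~\ref{app:clt}):

\begin{theorem}\label{thm:clt}
Suppose that the intensities are Poisson and $\omega$ is regular. Then $(z_v(t))_{v\in S}$ converges in law to a vector $\tilde z$ with finite, positive definite covariance matrix $\Sigma$. For each user $u$:
\begin{itemize}
\item[(i)] If $v\in\Ncal(u)$ is volatile, then $\hat a_{vu}-a_{vu}=O_{\PP}(T^{-1/2-c})$ for some $c>0$.
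\item[(ii)] The remaining coordinates of $\sqrt T(\hat\theta_u-\theta_u)$ converge in law to a centered Gaussian vector with covariance $(\mu_u\Gamma_u)^{-1}$, where $\Gamma_u$ is the second moment matrix of $(1,(\tilde z_v)_{v\in\Ncal(u)\cap S})$.
\end{itemize}
\end{theorem}

In particular, volatile regressors neither bias the other estimates nor add to their variance.

\subsection{The hardest network}

Let $V_{vu}$ be the variance of the limit law of $\sqrt T(\hat a_{vu}-a_{vu})$, which is zero if $v$ is volatile. When all $a_{vu}$ and $\alpha_u$ vanish, which we write as $\theta=0$, it equals $2\omega/(\mu_u\mu_v)$. We measure difficulty relative to this case by
\[
I_{vu}=\frac{\mu_u\mu_v}{2\omega}\,V_{vu}.
\]
We can now answer our question (proven in Appendix~\ref{app:hardest}):

\begin{theorem}\label{thm:hardest}
Assume the conditions of Theorem~\ref{thm:clt}, and that every user has a follower. Then
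\begin{equation}\label{eq:main}
\frac1n\sum_v\ \max_{u:\,v\in\Ncal(u)}I_{vu}\ \le\ \frac{|S|}{n}\ \le\ 1,
\end{equation}
and the left side equals $1$ if and only if $\theta=0$. Each single weight satisfies $I_{vu}\le1+\sum_{w\in\Ncal(u)}\mu_w/(2\omega)$. Moreover, for every estimator $\check a$ and all constants $c_{vu}\ge0$ indexed by the edges,
\begin{equation}\label{eq:lower}
\liminf_{T\to\infty}\ \sup_{\theta}\ T\,\EE_\theta\sum_{v,u}c_{vu}(\check a_{vu}-a_{vu})^2\ \ge\ \sum_{v,u}c_{vu}\frac{2\omega}{\mu_u\mu_v}.
\end{equation}
\end{theorem}

For example, suppose that every user posts at rate $\mu$ and has $k$ followers. Then the total asymptotic variance of the estimated weights is at most $2\omega nk/\mu^2$, however large the weights are and whatever their signs. By \eqref{eq:lower}, no estimator has a smaller worst-case risk.

\section{Examples}

\xhdr{An echo}
Let $w$ follow $v$ with weight $a$, and let $u$ follow both. Take $\alpha_v=\alpha_w=0$ and $\mu_v=\mu_w=2\omega$. Equation~\eqref{eq:lyap} gives $\Sigma_{vv}=1$, $\Sigma_{vw}=a$ and $\Sigma_{ww}=1+3a^2$. Hence
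\[
I_{vu}=\frac{1+3a^2}{1+2a^2},\qquad I_{wu}=\frac1{1+2a^2}.
\]
The echo makes the influence of $v$ harder to learn, so the bound $1$ in \eqref{eq:main} does not hold user by user. The gain for $w$ outweighs this loss.

\xhdr{Volatility with a convergent mean}
Let two users post at rate $\mu$ and follow each other with weight $1$. Their mean opinions converge if $\omega>\mu$, by the steady-state condition of~\cite{slant}. On matrices with equal diagonal entries $p$ and off-diagonal entry $q$, the operator $\Lcal$ acts as $(p,q)\mapsto\mu(p+2q,2p)$. By Appendix~\ref{app:calm}, both users are therefore volatile if $\mu<\omega<\mu(1+\sqrt{17})/4$. Thus Theorem~\ref{thm:clt}(i) is needed even where forecasts have a steady state.

\xhdr{Synchronous posting}
With random posting times removed, the failure described in~\cite{nielsen,phillips,sarkar} appears in this model too (proven in Appendix~\ref{app:sync}):

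\begin{proposition}\label{prop:sync}
Let three users follow one another, with all weights $-1/2$, all $\alpha_u=0$, and $\omega<\log(3/2)$. If they all post at times $1,2,\dots$, then $\liminf_{T\to\infty}|\hat\theta_u-\theta_u|>0$ almost surely.
\end{proposition}

\section{Conclusions}

We showed that least squares learns the SLANT model for every choice of weights, and that for Poisson posting its average normalized variance is largest when nobody influences anybody.

Several questions remain. The exact constant concerns the limit law at fixed parameters; our finite-time bound loses logarithms and polynomial factors in $d$ and $\kappa$. We have not determined the limit law at the finitely many irregular decay rates, or for Hawkes intensities, although Theorem~\ref{thm:finite} covers both. It would also be interesting to treat logistic sentiments, where large opinions saturate the messages and should make learning harder.

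\appendix

\section{Auxiliary results}

We write $a\wedge b=\min(a,b)$. Positive constants $c,C$ may change from line to line.

\begin{lemma}\label{lem:conc}
Let $X_k\in[0,1]$ be adapted to $(\Fcal_k)$, and let $\bar X_k=\EE[X_k\mid\Fcal_{k-1}]$. With probability at least $1-2e^{-s}$, for all $N$,
\[
\sum_{k\le N}X_k\le2\sum_{k\le N}\bar X_k+s,\qquad \sum_{k\le N}\bar X_k\le2\sum_{k\le N}X_k+2s .
\]
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp\sum(X_k-2\bar X_k)$ and $\exp\sum(\bar X_k/2-X_k)$ are nonnegative supermartingales. Apply the maximal inequality.
\end{proof}

\begin{lemma}\label{lem:curve}
If $y'=\omega(p-y)$ and $\rho=\omega/\Lambda\le1$, then, for an absolute constant $c$,
\[
\Lambda\int_0^{1/\Lambda}(y(s)^2\wedge1)\,ds\ge c\big[(y(0)^2\wedge1)+(\rho^2p^2\wedge1)\big].
\]
\end{lemma}
\begin{proof}
Write $y(s/\Lambda)=y(0)+bg(s)$, where $b=\rho(p-y(0))$ and $g(s)=(1-e^{-\rho s})/\rho$. On $[0,1]$ we have $1/e\le g'\le1$. The left side is therefore at least $\int_0^{1/e}((y(0)+bg)^2\wedge1)\,dg$. On a subinterval of length $c$, we have $|y(0)+bg|\ge c(|y(0)|+|b|)$. Finally, $|y(0)|+|b|\ge\rho|p|$.
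\end{proof}

\begin{lemma}\label{lem:exp}
Let $\mathcal P$ be a finite-dimensional, translation-invariant space of real exponential polynomials whose exponents have nonzero real parts. Put $\|h\|_s=\int_s^{s+1}|h|$. There are $C,\gamma>0$ such that, for all $h\in\mathcal P$ and $s\ge0$,
\[
\|h\|_s\le Ce^{-\gamma s}(\|h\|_0+\|h\|_{2s}).
\]
Moreover, either $h$ decays exponentially, or $\|h\|_s\ge c_he^{\gamma s}$ for some $c_h>0$ and all $s\ge0$.
\end{lemma}
\begin{proof}
Split $h=h_-+h_+$ according to the sign of the real part of the exponents. The two projections are bounded and commute with translations. For small $\gamma$, equivalence of norms gives $\|h_-\|_s\le Ce^{-\gamma s}\|h_-\|_0$ and $\|h_+\|_t\le Ce^{-\gamma s}\|h_+\|_{t+s}$. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:hawkes}
For subcritical Hawkes intensities, $\PP(\sup_{t\le T}\sum_v\lambda_v(t)>y)\le C(1+T)e^{-cy}$, with constants depending only on the parameters of the intensities.
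\end{lemma}
\begin{proof}
There is a positive vector $q$ with $\sum_ub_{vu}q_u<\nu q_v$ for all $v$. After scaling it down, $\epsilon_v:=\nu q_v+1-\exp(\sum_ub_{vu}q_u)>0$. The generator of $\lambda$ maps $e^{q\cdot\lambda}$ to $e^{q\cdot\lambda}(\nu q\cdot\mu-\epsilon\cdot\lambda)$, which is bounded above. Apply Dynkin's formula at the first passage above $y$.
\end{proof}

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Constants in this appendix are absolute, and $C_0$ is chosen last. Put
\[
\rho=\omega/\Lambda,\qquad r=(d+1)\ell,\qquad K=2\Lambda T,\qquad\varepsilon=K^{-3}.
\]
By \eqref{eq:burn}, $K\ge C_0\kappa^2r\ell$ and $1/\rho\le\sqrt K$.

Call the messages of $u$ \emph{readings}. Let $s_1<s_2<\cdots$ be their times, let $s_0=0$, and write $\xi_j$ for the noise of the $j$-th reading. For $\phi=(\phi_0,(\phi_v)_{v\in\Ncal(u)})$, define
\[
f_\phi(t)=\phi_0+\sum_v\phi_vz_v(t),\qquad \|f_\phi\|^2=\sum_{0<s_j\le T}f_\phi(s_j)^2,\qquad
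Q(\phi)=\Lambda T\rho^2\phi_0^2+T\sum_v\mu_v\phi_v^2 .
\]
The function $f_\phi$ is continuous at readings. We must show that $Q(\hat\theta_u-\theta_u)\le C\kappa^2r\ell$.

\xhdr{Step 1: typical events}
As soon as the local intensity exceeds $\Lambda$, replace the intensities of $u$ and her followees by their base rates. This changes nothing outside the event excluded in the theorem. Next, add null events so that readings, messages of followees and null events have total intensity exactly $\Lambda$. These \emph{events} form a Poisson process $\tau_1<\tau_2<\cdots$, and we set $\tau_0=0$. Let $\Fcal_k$ be the history of the whole network up to $\tau_k$. Given $\Fcal_k$, the next event is a message of $v\in\Ncal(u)\cup\{u\}$ at time $\tau_k+s$ with density at least $\mu_ve^{-\Lambda s}$.

Let $N$ be the number of events in $[0,T]$. A \emph{gap} is the set of such events in one interval $(s_{j-1},s_j]$. Except with probability $\delta/2$:
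\begin{itemize}
\item[(a)] $K/4\le N\le K$, and $|\xi_j|\le K$ for all readings up to $T$;
\item[(b)] every gap has at most $C\kappa\ell$ events;
\item[(c)] every followee $v$ posts at least $c\mu_vT$ messages with $|m_i|\ge1/2$;
\item[(d)] all sentiments up to $T$ satisfy $|m_i|\le H$, where $\log H=10(1+\bar N)\log(3+\|\theta\|)/\delta$.
\end{itemize}
Claim (a) follows from Poisson and Gaussian tail bounds. Claim (b) holds because each event is a reading with conditional probability at least $1/\kappa$. Claim (c) follows from Lemma~\ref{lem:conc}, since $\PP(|x+\xi|\ge1/2)\ge1/2$ for every $x$. For (d), which we need only in the unmodified process, each message multiplies $1+|z|_\infty$ by at most $1+\|\theta\|+|\xi|$, where $\xi$ is its noise. Every $|m_i|$ is at most the product of these factors. The logarithm of the product has mean at most $\bar N\log(3+\|\theta\|)$, and Markov's inequality applies.

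\xhdr{Step 2: a multiplicative net}
Let $B=\{\phi:|\phi_0|\le1/\rho,\ |\phi_v|\le1\text{ for all }v\}$. We round $\phi\in B$ to a vector $\psi$ as follows. Round $\phi_0$ to the nearest point of $\varepsilon\mathbb Z$. Set $\psi_v=0$ if $|\phi_v|\le\varepsilon/H$. Otherwise, keep the sign of $\phi_v$ and round its modulus down to a power of $1+\varepsilon$. There are at most $e^{Cr}$ possible vectors $\psi$. By (d), every message $m$ of a followee $v$ satisfies
\begin{equation}\label{eq:net}
|(\phi_v-\psi_v)m|\le\varepsilon\max(1,|\psi_vm|).
\end{equation}

\xhdr{Step 3: readings detect jumps}
Fix $\psi$ in the net. For $s_j\le t<s_{j+1}$, define
\[
Y_\psi(t)=f_\psi(t)-e^{-\omega(t-s_j)}f_\psi(s_j).
\]
This process is reset to zero at readings and obeys $Y_\psi'=\omega(\psi_0-Y_\psi)$ between events. If event $k$ is a message $m$ of a followee $v$, then $Y_\psi$ jumps by $\eta_k=\psi_vm$. Put $\eta_k=0$ for all other events.

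Call event $k$ \emph{large} if $|\eta_k|>1$, and call a gap \emph{bad} if it contains a large event. Set $\chi_k=0$ if event $k$ is not a reading and an earlier event of its gap is large. Otherwise, and for $k=0$, set $\chi_k=1$. Define
\[
X_{k+1}=\chi_k\,\mathbf 1\{\text{event $k+1$ is a reading}\}\,\big(Y_\psi(\tau_{k+1}-)^2\wedge1\big),
\qquad
X'_{k+1}=\chi_k\big(\omega^2\psi_0^2(\tau_{k+1}-\tau_k)^2\wedge1\big).
\]
Lemma~\ref{lem:curve} and Step 1 give
\[
\EE[X_{k+1}\mid\Fcal_k]\ge\frac c\kappa\chi_k\big[(Y_\psi(\tau_k)^2\wedge1)+(\rho^2\psi_0^2\wedge1)\big],\qquad
\EE[X'_{k+1}\mid\Fcal_k]\le2\chi_k(\rho^2\psi_0^2\wedge1).
\]
If event $k$ is a followee's message and $\chi_k=1$, then $\chi_{k-1}=1$ and
\[
|\eta_k|\le|Y_\psi(\tau_k)|+|Y_\psi(\tau_{k-1})|+\omega|\psi_0|(\tau_k-\tau_{k-1}).
\]
Apply Lemma~\ref{lem:conc} to $X$ and $X'$ with $s=Cr$, and take a union bound over the net. Except with probability $\delta/4$, every $\psi$ satisfies
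\begin{equation}\label{eq:detect}
\sum_{k\le N}\chi_k\big[(\eta_k^2\wedge1)+(\rho^2\psi_0^2\wedge1)\big]\le C\kappa\Big(r+\sum_{k\le N}X_k\Big).
\end{equation}
Here the term $k=N$, which is at most $2$, has been absorbed into $r$.

\xhdr{Step 4: the design is nondegenerate}
Let $\phi\in B$ satisfy $\|f_\phi\|^2\le r$, and let $\psi$ be its rounding. Suppose that $X_k\ne0$, with $\tau_k=s_j$. Then the only possible large event in that gap is event $k-1$. Its contribution to $Y_\psi(s_j-)$ has modulus at most $|Y_\psi(s_j-)|+K+|\psi_0|$. By \eqref{eq:net},
\[
|Y_\psi(s_j-)-Y_\phi(s_j-)|\le\varepsilon|Y_\psi(s_j-)|+C\varepsilon K .
\]
Also $|Y_\phi(s_j-)|\le|f_\phi(s_j)|+|f_\phi(s_{j-1})|$. Bounding the term of the first reading by $1$, we get $\sum_{k\le N}X_k\le Cr$. The left side of \eqref{eq:detect} is therefore at most $C\kappa r$.

The first large event of a bad gap contributes at least $1$ to that side. So there are at most $L=\lceil C\kappa r\rceil$ bad gaps, and by (b) they contain at most $C\kappa^2r\ell$ events. Together with \eqref{eq:net}, this gives
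\begin{equation}\label{eq:capped}
\sum_{i:\,u_i\in\Ncal(u),\ t_i\le T}(\phi_{u_i}^2m_i^2\wedge1)\le C\kappa^2r\ell .
\end{equation}

By \eqref{eq:burn}, at least half of all events lie outside bad gaps, and so do at least half of the messages in (c) for each $v$. Keeping only these terms in \eqref{eq:detect} gives $Q(\psi)\le C\kappa r$, and hence $Q(\phi)\le C\kappa r$. By \eqref{eq:burn} again, $\phi$ lies in the interior of $B$.

Thus the convex set $\{\phi:\|f_\phi\|^2\le r\}$ contains $0$ and misses the boundary of $B$, so it lies inside $B$. By homogeneity,
\begin{equation}\label{eq:design}
Q(\phi)\le C\kappa\|f_\phi\|^2\qquad\text{for all }\phi .
\end{equation}
In particular, the estimate is unique.

\xhdr{Step 5: the noise cannot be fitted}
A \emph{code} is a net point $\psi$ together with a list of $L$ numbers from $\varepsilon\mathbb Z\cap[-2\sqrt r,2\sqrt r]$. There are at most $e^{C\kappa r\ell}$ codes. A code defines a sequence $g_j$, starting from $g_0=\psi_0$. If the gap ending at $s_j$ is not bad for $\psi$, put
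\[
g_j=e^{-\omega(s_j-s_{j-1})}g_{j-1}+Y_\psi(s_j-).
\]
If it is bad, let $g_j$ be the next unused number of the list, or $0$ if none is left. The value $g_j$ is determined before $\xi_j$ is drawn. So $\exp\sum_j(\beta g_j\xi_j-\beta^2g_j^2/2)$ is a martingale, where we take $\beta=\sqrt{\kappa\ell}$. By the maximal inequality, except with probability $\delta/4$, every code satisfies
\[
\sum_{0<s_j\le T}g_j\xi_j\le\frac\beta2\sum_{0<s_j\le T}g_j^2+\frac{C\kappa r\ell}{\beta}.
\]

Now let $\|f_\phi\|^2=r$. By Step 4, $\phi\in B$, and its rounding has at most $L$ bad gaps. Take the code that lists the rounded values of $f_\phi$ at the readings ending those gaps. By \eqref{eq:net}, $|g_j-f_\phi(s_j)|\le C\varepsilon K$ for all $s_j\le T$. Using (a), we obtain $\sum_jf_\phi(s_j)\xi_j\le Cr\sqrt{\kappa\ell}$. By homogeneity,
\[
\sum_{0<s_j\le T}f_\phi(s_j)\xi_j\le C\sqrt{\kappa r\ell}\,\|f_\phi\|\qquad\text{for all }\phi.
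\]
For $\phi=\hat\theta_u-\theta_u$, the normal equations say that the left side equals $\|f_\phi\|^2$. Hence $\|f_\phi\|^2\le C\kappa r\ell$, and \eqref{eq:design} proves the theorem. \qed

\medskip
We record a consequence for later use. Applying \eqref{eq:capped} to $\phi/\sqrt{C\kappa\ell}$ shows that, on the same event, $\phi=\hat\theta_u-\theta_u$ satisfies
\begin{equation}\label{eq:extra}
\|f_\phi\|^2\le C\kappa(d+1)\ell^2,\qquad
\sum_{i:\,u_i\in\Ncal(u),\ t_i\le T}(\phi_{u_i}^2m_i^2\wedge1)\le C\kappa^3(d+1)\ell^3 .
\end{equation}

\section{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

Constants may now depend on all model parameters. ``With high probability'' means with probability tending to one as $T\to\infty$.

Let $\Phi(t,s)=e^{-\omega(t-s)}M_{w_k}\cdots M_{w_1}$, where $w_1,\dots,w_k$ are the successive authors in $(s,t]$, and let $\Phi_t=\Phi(t,0)$. Allowing an arbitrary initial state, we have
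\begin{equation}\label{eq:flow}
z(t)=\Phi_tz(0)+\sum_{0<t_i\le t}\Phi(t,t_i)e_{u_i}(\alpha_{u_i}+\xi_i).
\end{equation}
We write $\EE_z$ for expectation when $z(0)=z$. A Poisson count on $[0,t]$ has exponential moments of size $e^{Ct}$. Hence $\EE\|\Phi_t\|^q\le Ce^{Ct}$ and $\EE_z\sup_{s\le t}|z(s)|^q\le Ce^{Ct}(1+|z|^q)$ for each fixed $q\ge1$.

\subsection{Calm users}\label{app:calm}

The function $h_v(t)=\EE|a_v^\top\Phi_t|^2=a_v^\top e^{t(\Lcal-2\omega)}(I)\,a_v$ is an exponential polynomial. Since $\omega$ is regular, Lemma~\ref{lem:exp} applies to it. Let $S'$ be the set of users for which $h_v$ decays exponentially. We show that $S'=S$.

Given the times and authors, $x_v(t)$ has variance $\sum_{t_i\le t}(a_v^\top\Phi(t,t_i)e_{u_i})^2$. Taking expectations, for $v\notin S'$ and $t\ge1$,
\begin{equation}\label{eq:grow}
\EE x_v(t)^2\ge\min_w\mu_w\int_0^th_v\ge ce^{\gamma t}.
\end{equation}
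So these users are volatile.

In a unit interval, there is a positive probability of no message, and of a single message by $w$. Therefore
\[
h_v(t+1)\ge c\,\EE|a_v^\top\Phi_t|^2+c\,\EE|(a_v+a_{wv}a_w)^\top\Phi_t|^2\ge c\,a_{wv}^2h_w(t).
\]
Thus $v\in S'$ and $a_{wv}\ne0$ imply $w\in S'$, and the users in $S'$ evolve autonomously. Let $\Phi'$ be the block of $\Phi$ indexed by $S'$. We have
\[
e_v^\top\Phi_t=e^{-\omega t}e_v^\top+\sum_{u_i=v,\ t_i\le t}e^{-\omega(t-t_i)}a_v^\top\Phi_{t_i-}.
\]
The sum has second moment at most $C(1+t)\int_0^te^{-2\omega(t-s)}h_v(s)\,ds$, so $\EE\|\Phi'_t\|^2\le Ce^{-ct}$. Interpolating with the fourth moment gives some $p>2$ for which $\EE\|\Phi'_t\|^p\le Ce^{-ct}$.

Extend the times, authors and noises to the whole real line, and define
\[
\tilde z(t)=\sum_{t_i\le t,\ u_i\in S'}\Phi'(t,t_i)e_{u_i}(\alpha_{u_i}+\xi_i).
\]
The messages in $(t-k-1,t-k]$ contribute $\Phi'(t,t-k)$ times an independent vector whose law does not depend on $k$ and has all moments. So the series converges in $L^p$. It defines a stationary ergodic solution. The difference $z_{S'}(t)-\tilde z(t)=-\Phi'_t\tilde z(0)$ tends to zero exponentially in $L^p$. Hence $S'=S$, and $z_S(t)$ is bounded in $L^p$ and converges in law to $\tilde z=\tilde z(0)$.

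Let $G_S$ be the block of $G$ indexed by $S$, and let $q_v=1+\EE(\alpha_v+a_v^\top\tilde z)^2$ be the stationary second moment of the messages of $v\in S$. The drift of $\tilde z(t)$ is $(G_S-\omega I)\tilde z(t)$ plus a constant. Its martingale part has covariance $\diag(\mu_vq_v)$ per unit time, because only one coordinate jumps at a time. Stationarity gives
\begin{equation}\label{eq:lyap}
(G_S-\omega I)\Sigma+\Sigma(G_S-\omega I)^\top+\diag(\mu_vq_v)=0 .
\end{equation}
If $\Sigma\phi=0$, then \eqref{eq:lyap} gives $\sum_v\mu_vq_v\phi_v^2=0$. So $\Sigma$ is positive definite, and so is each $\Gamma_u$.

\subsection{Volatile users}

We show that the fitted contribution of a volatile user is concentrated on a small fraction of her messages.

\begin{lemma}\label{lem:volatile}
Let $v\in\Ncal(u)$ be volatile and let $\phi_v=\hat a_{vu}-a_{vu}$. There is $c>0$ such that, with high probability,
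\[
|\phi_v|\le T^{-1/2-c},\qquad \sum_{u_i=v,\ t_i\le T}(|\phi_vm_i|\wedge1)\le T^{1/2-c}.
\]
\end{lemma}

\begin{proof}
Let $W_k$ be the sum of $m_i^2$ over the messages of $v$ in $(k,k+1]$.

\emph{Two moment bounds.} The pair $(\EE_zz(t),\EE_zz(t)z(t)^\top)$ solves an affine differential equation. Its linear part is block triangular, with diagonal blocks $G-\omega$ and $\Lcal-2\omega$, and so has no purely imaginary or zero eigenvalue. Hence $\mu_v(1+\EE_zx_v(t)^2)$ equals a constant independent of $z$ plus an element of a fixed space $\mathcal P$ as in Lemma~\ref{lem:exp}. This function is nonnegative and integrates to $\EE_zW_k$ over $(k,k+1]$. For integers $\tau\ge1$, the lemma gives
\begin{equation}\label{eq:H1}
\EE_zW_\tau\le C+Ce^{-\gamma\tau}(\EE_zW_0+\EE_zW_{2\tau}).
\end{equation}
We take $\gamma$ small enough for both \eqref{eq:grow} and \eqref{eq:H1}.

Let $U$ be the subspace of vectors annihilated by $a_v^\top M_{w_k}\cdots M_{w_1}$ for all $k\ge0$ and all $w_1,\dots,w_k$. By \eqref{eq:flow}, the messages of $v$ depend on $z(0)$ only modulo $U$, so we may take $z\perp U$. Every finite sequence of authors has positive probability, so $\int_0^1\EE(a_v^\top\Phi_tz)^2dt$ is positive definite on $U^\perp$. Thus $\EE_zW_0\ge c|z|^2-C$. Also $\EE_zW_0\ge\mu_v$, so $\EE_zW_0\ge c(1+|z|^2)$. The growth bound after \eqref{eq:flow} now gives, for every $z$,
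\begin{equation}\label{eq:H2}
\EE_zW_k^2\le Ce^{Ck}(\EE_zW_0)^2 .
\end{equation}

\emph{Truncation.} For $W\ge0$ and $b>0$ we have $W-W\wedge b\le W^2/(4b)$. Taking $b=C\,\EE_zW_0$ and using concavity in $b$, we deduce from \eqref{eq:H2} that
\begin{equation}\label{eq:PZ}
\EE_z[W_0\wedge b]\ge c\,(\EE_zW_0\wedge b)\qquad\text{for all }b>0.
\end{equation}
Let $R=e^{C_1\tau}$, with $C_1\ge\gamma$ a large constant. We claim that, for all $z$, all $y>0$ and all large $\tau$,
\begin{align}
\EE_z[W_\tau\wedge y]&\le C+Ce^{-\gamma\tau}\big(\EE_z[W_0\wedge Ry]+\EE_z[W_{2\tau}\wedge Ry]\big),\label{eq:A}\\
\EE_z[W_\tau\wedge R]&\ge ce^{\gamma\tau}.\label{eq:B}
\end{align}
If $\EE_zW_0>ye^{\gamma\tau}$, then \eqref{eq:PZ} shows that the right side of \eqref{eq:A} is at least $y$. Otherwise, \eqref{eq:PZ} gives $\EE_zW_0\le C\,\EE_z[W_0\wedge Ry]$, and \eqref{eq:H2} gives
\[
\EE_zW_{2\tau}\le\EE_z[W_{2\tau}\wedge Ry]+\frac{Ce^{C\tau}(\EE_zW_0)^2}{Ry}\le\EE_z[W_{2\tau}\wedge Ry]+C\,\EE_zW_0 .
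\]
So \eqref{eq:A} follows from \eqref{eq:H1}.

For \eqref{eq:B}, condition on the times and authors. The sentiments are then jointly Gaussian, with a covariance that depends on neither $z$ nor the $\alpha_w$. By Anderson's inequality~\cite{anderson}, shifting a centered Gaussian vector can only decrease the probability of a centered ball. So we may assume that $z=0$ and all $\alpha_w=0$. Then $\EE W_\tau\ge ce^{\gamma\tau}$ by \eqref{eq:grow}, while $\EE W_\tau^2/(4R)\le C$. This proves \eqref{eq:B}.

\emph{Summing over time.} Take $\tau=\lfloor\log T/(10C_1)\rfloor$, so that $T^c\le e^{\gamma\tau}\le R\le T^{1/10}$ for large $T$. Define
\[
F(y)=\sum_{0\le k<\lfloor T\rfloor}W_k\wedge y.
\]
For each $j\in\{0,\tau,2\tau\}$, apply Lemma~\ref{lem:conc} with $s=C\log T$ to $(W_{k+j}\wedge y)/y$, along each residue class of $k$ modulo $2\tau+1$. It follows that each of $F(y)$ and $\sum_{k<\lfloor T\rfloor}\EE_{z(k)}[W_j\wedge y]$ is at most twice the other plus $Cy\log^2T$. With high probability, this holds at all levels $2^i$ and $R2^i$ with $0\le i\le T^2+1$. Then \eqref{eq:A} and \eqref{eq:B} give
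\begin{equation}\label{eq:F}
F(y)\le CT+Ce^{-\gamma\tau}F(Ry)+CRy\log^2T\quad(y\ge1),\qquad F(R)\ge cTe^{\gamma\tau}.
\end{equation}
Intermediate levels are covered by $F(y)\le F(2y)\le2F(y)$. Levels $y>2^{T^2}$ are covered because $\EE F(\infty)\le Ce^{CT}$, so that $F(\infty)\le2^{T^2}$ with high probability.

\emph{Conclusion.} Assume that $\phi_v\ne0$, and let $y_*=\phi_v^{-2}$. Use Theorem~\ref{thm:finite} and \eqref{eq:extra} with $\delta=1/T$. With high probability,
\[
y_*\ge cT/\log^2T\ge R^2,\qquad F(y_*)\le Cy_*\log^3T .
\]
Comparing with the bound on $F(R)$ in \eqref{eq:F} gives $y_*\ge T^{1+c}$. This is the first claim.

Now put $y=y_*/R^2$ in \eqref{eq:F}. Since $F(Ry)\le F(y_*)$, we get $F(y)\le T^{-c}y_*$. At most $F(y)/y\le T^{1/5}$ unit intervals have $W_k>y$. With high probability, every unit interval up to $T$ has at most $C\log T$ messages. Applying Cauchy--Schwarz to the messages in intervals with $W_k\le y$, we obtain
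\[
\sum_{u_i=v,\ t_i\le T}(|\phi_vm_i|\wedge1)\le C(T^{1/5}+1)\log T+\sqrt{CT\log T\cdot F(y)/y_*}.
\]
This is the second claim.
\end{proof}

\subsection{Completing the proof}

Lemma~\ref{lem:volatile} proves (i). For (ii), let $\phi=\hat\theta_u-\theta_u$. Write $f_\phi(s_j)=Z_j^\top\phi^{\circ}+w_j$, where $Z_j=(1,(z_v(s_j))_{v\in\Ncal(u)\cap S})$, the vector $\phi^\circ$ collects the matching coordinates of $\phi$, and $w_j$ is the contribution of the volatile followees. All sums over $j$ run over the readings up to $T$. The normal equations give
\begin{equation}\label{eq:normal}
\Big(\sum_jZ_jZ_j^\top\Big)\phi^\circ=\sum_jZ_j\xi_j-\sum_jZ_jw_j .
\end{equation}
By Appendix~\ref{app:calm} and the ergodic theorem, $T^{-1}\sum_jZ_jZ_j^\top\to\mu_u\Gamma_u$ in probability, and $\EE\sum_j|Z_j|^p=O(T)$. By the martingale central limit theorem, $T^{-1/2}\sum_jZ_j\xi_j$ converges to a centered Gaussian vector with covariance $\mu_u\Gamma_u$. It remains to show that the last sum in \eqref{eq:normal} is $o_\PP(\sqrt T)$.

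Theorem~\ref{thm:finite} gives $|\phi^\circ|=O_\PP(T^{-1/2}\log T)$. With \eqref{eq:extra}, this yields $\|w\|_2=O_\PP(\log T)$. Let $J$ be the set of readings whose gap contains a followee's message with $|\phi_{u_i}m_i|>1$. By \eqref{eq:extra}, $|J|=O_\PP(\log^3T)$. Going back to the last reading in $J$, or to time $0$, gives
\[
|w_j|\le\sum_{j'\in J,\ j'\le j}|w_{j'}|e^{-\omega(s_j-s_{j'})}
+\sum_{u_i\in\Ncal(u)\setminus S,\ t_i<s_j}(|\phi_{u_i}m_i|\wedge1)e^{-\omega(s_j-t_i)} .
\]
With high probability, $\sum_{s_j\ge t}e^{-\omega(s_j-t)}\le C\log T$ for all $t$. Summing over $j$ and using Lemma~\ref{lem:volatile}, we get $\|w\|_1=O_\PP(T^{1/2-c})$. Since $p>2$, H\"older's inequality gives
\[
\Big|\sum_jZ_jw_j\Big|\le\Big(\sum_j|Z_j|^p\Big)^{1/p}\|w\|_1^{1-2/p}\|w\|_2^{2/p}
=O_\PP\big(T^{1/2-c(1-2/p)}\log T\big)=o_\PP(\sqrt T).
\]
This proves (ii). \qed

\section{Proof of Theorem~\ref{thm:hardest}}\label{app:hardest}

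Multiply \eqref{eq:lyap} by $\Sigma^{-1}$ and take the trace. Nobody follows herself, so $G_S$ has zero diagonal. We obtain the identity
\begin{equation}\label{eq:trace}
\sum_{v\in S}\frac{\mu_v}{2\omega}\,q_v\,(\Sigma^{-1})_{vv}=|S| .
\end{equation}
Let $\Sigma_u$ be the block of $\Sigma$ indexed by $\Ncal(u)\cap S$. For calm $v$, Theorem~\ref{thm:clt} and block inversion give $\mu_uV_{vu}=(\Sigma_u^{-1})_{vv}\le(\Sigma^{-1})_{vv}$. For volatile $v$, we have $V_{vu}=0$. Since $q_v\ge1$, the identity \eqref{eq:trace} gives
\[
\sum_v\max_uI_{vu}\le\sum_{v\in S}\frac{\mu_v}{2\omega}(\Sigma^{-1})_{vv}\le|S|,
\]
which is \eqref{eq:main}. If the left side equals $n$, then all users are calm and all $q_v=1$. So $\alpha_v+a_v^\top\tilde z=0$ almost surely for every $v$. As $\Sigma$ is positive definite, $\theta=0$. Conversely, if $\theta=0$, then \eqref{eq:lyap} gives $\Sigma=\diag(\mu_v/(2\omega))$, and all $I_{vu}=1$.

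For the bound on a single weight, let $\bar\mu=\sum_{w\in\Ncal(u)\cap S}\mu_w$. In the stationary process, the most recent message from $\Ncal(u)\cap S$ has author $w$ with probability $\mu_w/\bar\mu$, and an independent exponential age of rate $\bar\mu$. Among the coordinates in $\Ncal(u)\cap S$, its noise has affected only that of its author. Conditioning on all times, authors and other noises gives
\[
\phi^\top\Sigma_u\phi\ge\sum_w\frac{\mu_w}{\bar\mu}\cdot\frac{\bar\mu}{\bar\mu+2\omega}\,\phi_w^2 .
\]
Hence $(\Sigma_u^{-1})_{vv}\le(\bar\mu+2\omega)/\mu_v$, as claimed.

Finally, the law of the message times does not depend on $\theta$. The log-likelihood ratio of $\theta=h/\sqrt T$ against $\theta=0$ is therefore, under $\theta=0$, the sum over users $u$ of
\[
T^{-1/2}h_u^\top\sum_jZ_j\xi_j-\frac1{2T}\sum_j(h_u^\top Z_j)^2 ,
\]
where $j$ runs over the messages of $u$. The martingales of different users have no common jumps, so they converge jointly to independent Gaussian vectors. The model is thus locally asymptotically normal at $0$, with block diagonal information matrix $\mathcal I=\bigoplus_u\mu_u\Gamma_u$. In such a model, H\'ajek's local asymptotic minimax theorem~\cite{hajek} bounds the limiting worst-case risk of any estimator, for a nonnegative quadratic loss in the error scaled by $\sqrt T$, from below by the expected loss of a centered Gaussian vector with covariance $\mathcal I^{-1}$. This is \eqref{eq:lower}. \qed

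\section{Proof of Proposition~\ref{prop:sync}}\label{app:sync}

Let $z_t$ be the state just before time $t$, and let $\xi_t\in\mathbb R^3$ be the noise at time $t$, with $\xi_0=0$. Let $P$ be the orthogonal projection onto the vectors with zero sum. With $q=e^{-\omega}$ and $\beta=3q/2>1$, we have $z_1=0$ and $z_{t+1}=\beta Pz_t+q\xi_t$. Hence $z_t=\beta^t\zeta+w_t$, where
\[
\zeta=q\sum_{s\ge1}\beta^{-1-s}P\xi_s,\qquad w_t=q(I-P)\xi_{t-1}-q\sum_{s\ge t}\beta^{t-1-s}P\xi_s .
\]
For $t\ge2$, the sequence $(w_t,\xi_t)$ is stationary, Gaussian and ergodic, with $\EE[w_t\xi_{t,1}]=-\frac23Pe_1$.

By symmetry, take $u=1$. Let $\psi=(0,\zeta_3,-\zeta_2)$, so that $\psi^\top z_t=\psi^\top w_t$. Write the estimation error as $(\phi_0,\phi)$, with $\phi_1=0$, and put $f_t=\phi_0+\phi^\top z_t$. The normal equations and the ergodic theorem give, almost surely,
\begin{equation}\label{eq:sync}
\frac1T\sum_{t\le T}(\psi^\top w_t)f_t=\frac1T\sum_{t\le T}(\psi^\top w_t)\xi_{t,1}\longrightarrow\frac29(\zeta_3-\zeta_2)\ne0 .
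\end{equation}
Suppose that the error tends to zero along a subsequence. Then $f_t=(\phi^\top\zeta)\beta^t+f'_t$, with $\|f'\|_2=o(\sqrt T)$. Since $f$ is a projection of the noise, $\|f\|_2=O(\sqrt T)$, and so $|\phi^\top\zeta|\beta^T=O(\sqrt T)$. Also $\|w\|_2=O(\sqrt T)$ and $\max_{t\le T}|w_t|=O(\sqrt{\log T})$ almost surely. The left side of \eqref{eq:sync} therefore tends to zero along the subsequence, a contradiction. \qed

\end{document}
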